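# FIXED POINTS OF AVERAGES OF THE RESOLVENTS OF AN ACCRETIVE OPERATOR: A NECESSARY AND SUFFICIENT CONDITION ON THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an accretive operator that has a zero and satisfies the range condition on a closed convex set, and let $\mu$ be a probability measure on $(0,\infty)$. We prove that the average $\int J_r\,d\mu(r)$ of its resolvents has fixed point set $A^{-1}(0)$, for all such $A$ in all Banach spaces, if and only if $\mu$ has bounded support or
$$\sum_{j\ge0}\Big(\frac{\mu(2^j,2^{j+1}]}{\mu(2^j,\infty)}\Big)^2=\infty .$$
Otherwise there is a counterexample in $L^1[0,1]$. The criterion comes from an error bound that is optimal, over all Banach spaces, within a factor $3$ for every $\mu$. For nonlinear Balakrishnan powers this bound gives the best Hölder exponent valid in all Banach spaces, which is $2-\sqrt2$ for the square root. In uniformly smooth spaces the obstruction disappears. There the viscosity iteration with arbitrarily varying averages converges strongly whenever $\beta_n\to0$ and $\sum\beta_n=\infty$, provided the resolvent parameters do not concentrate at $0$.

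2010 *Mathematics Subject Classification.* 47H06, 47H09, 47H10, 47J25.

*Key words and phrases.* Accretive operator, average of resolvents, countable family, error bound, fractional power, viscosity iteration.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of a mapping $T$, and $\Pi_C$ for the set of contractions of $C$. Halpern [1], for constant $f$, and Moudafi [2], for $f\in\Pi_C$, approximated fixed points of a nonexpansive mapping $T$ by
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n. \tag{1}$$
For nonexpansive mappings $S,T_1,T_2,\dots$, Alimohammady and Dadashi [3] considered
$$\begin{cases}y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}\tag{2}$$
Following Aoyama, Kimura, Takahashi and Toyoda [4], they assumed that, for every bounded $D\subset C$ and for $T=\lim T_n$,
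$$\sum_{n}\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty,\qquad F(T)=\bigcap_nF(T_n). \tag{3}$$
Their application averages two resolvents of the *same* accretive operator $A$:
$$\begin{cases}y_n=\alpha_nJ_rx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}\tag{4}$$
They require that $\alpha_n/\beta_n\to0$ or $\sum\alpha_n<\infty$, and that $\alpha_n,\beta_n,r_n$ have bounded variation. Thus one of the two resolvents is made negligible.

For a true average, the second condition in (3) is usually obtained from Bruck's lemma [5]. It says that, in a strictly convex space, a convex series of nonexpansive mappings with positive weights and a common fixed point fixes only the common fixed points. Results on averages of resolvents are accordingly set in Hilbert or strictly convex spaces; see for instance [6, 7]. The closest result we know of that needs no geometry is Suzuki's [8], on averages of two members of a nonexpansive semigroup. However, the spaces of [3] need not be strictly convex, and $L^1$, the natural space for many accretive operators, is not.

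We therefore ask for which probability measures $\mu$ on $(0,\infty)$ the mapping
$$T_\mu x=\int J_rx\,d\mu(r) \tag{5}$$
satisfies $F(T_\mu)=A^{-1}(0)$ in every Banach space. We always assume that $A$ has a zero and satisfies the range condition on $C$. The answer (Theorem 3) is that this happens exactly when
$$\sum_{j=0}^\infty\left(\frac{\mu(2^j,2^{j+1}]}{\mu(2^j,\infty)}\right)^2=\infty,\qquad\text{where }\tfrac00=1. \tag{W}$$
For example, $\sum_k2^{-k}J_{2^k}$ fixes only the zeros of $A$, while $\sum_k\frac1{k(k+1)}J_{2^k}$ can fix other points in $L^1[0,1]$.

We also determine, within a factor $3$, the best error bound valid in all Banach spaces (Theorems 1 and 2). It is linear exactly when $\mu$ has a finite first moment (Theorem 4). For the nonlinear version of Balakrishnan's fractional powers [9], it is a Hölder bound with an explicit optimal exponent smaller than $1$ (Theorem 5).

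Section 4 treats iterations. Condition (W) is necessary and sufficient for the iterates of $T_\mu$ to be approximate zeros in every Banach space (Theorem 7). In the smooth spaces of [3], scheme (4) converges strongly as soon as $\beta_n\to0$, $\sum\beta_n=\infty$ and $\inf r_n>0$, with no condition on $\alpha_n\in[0,1]$ (Theorem 8). For one resolvent per step and constant $f$, Aoyama and Toyoda [10] proved this under the additional assumption of uniform convexity.

Some ingredients come from elsewhere. Our extremal mapping is a variant of Alspach's [11]. Lemma 6 is in the spirit of Ishikawa [12] and Reich and Shafrir [13]. The choice of a subsequence in Theorem 8 adapts a device of Maingé [14]. A series of the form (W) is known in probability, where it decides whether ties for the maximum of a discrete sample occur infinitely often [15]; we do not use that result.

## 2. Preliminaries

An operator $A\subset E\times E$ is *accretive* if
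$$\|x-y\|\le\|x-y+r(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ r>0). \tag{6}$$
A functional $\ell\in E^*$ *norms* $z$ if $\|\ell\|\le1$ and $\ell(z)=\|z\|$. In a smooth space, (6) implies $\ell(u-v)\ge0$ when $\ell$ norms $x-y\ne0$; see [16]. The duality mapping is denoted by $J$.

We call $A$ *admissible* if it is accretive, $A^{-1}(0)\neq\emptyset$, and
$$D(A)\subset C\subset\bigcap_{r>0}R(I+rA).$$
Every m-accretive operator with a zero is admissible, with $C=E$. The resolvents $J_r=(I+rA)^{-1}$ are nonexpansive self-mappings of $C$, and $F(J_r)=A^{-1}(0)$. Put $d(x)=\operatorname{dist}(x,A^{-1}(0))$. Since $(x-J_rx)/r\in AJ_rx$, inequality (6) gives
$$\|J_rx-J_sx\|\le\Big(1-\frac rs\Big)\|x-J_sx\|\quad(r\le s),\qquad\|x-J_sx\|\le2d(x). \tag{7}$$
In particular, $r\mapsto J_rx$ is bounded and continuous.

**Lemma 1.** [17, 18] *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let all weakly compact convex subsets of $E$ have the fixed point property for nonexpansive mappings. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $f\in\Pi_C$. As $t\to0^+$, the solution of $z_t=tf(z_t)+(1-t)Tz_t$ converges strongly to the unique $p\in F(T)$ with $\langle p-f(p),J(p-q)\rangle\le0$ for all $q\in F(T)$.*

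Uniformly smooth spaces satisfy these assumptions. The next lemma is a form of Šmulian's criterion.

**Lemma 2.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and let $e\in E$ and $a,\delta>0$. There is $\eta>0$ such that $|\ell(e)-\ell'(e)|\le\delta$ whenever $\|\ell\|,\|\ell'\|\le1$ and $\ell(z),\ell'(z)\ge\|z\|-\eta$ for some $z$ with $\|z\|\ge a$.*

*Proof.* For $t>0$ we have
$$t|\ell(e)-\ell'(e)|\le\|z+te\|+\|z-te\|-2\|z\|+2\eta .$$
Choose $t$ so that $\|z+te\|+\|z-te\|-2\|z\|\le t\delta/2$ for all $\|z\|\ge a$, and take $\eta=t\delta/4$. $\square$

To include fractional powers we allow infinite measures. A *weight* is a nonzero positive Borel measure $\mu$ on $(0,\infty)$ with $\int\min\{r,1\}\,d\mu(r)<\infty$. We define
$$A^\mu x=\int(x-J_rx)\,d\mu(r)$$
on the set $D(A^\mu)$ of those $x\in C$ for which the Bochner integral exists. This set contains $D(A)$. If $\mu$ is a probability measure, then $A^\mu=I-T_\mu$ on $C$.

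For $t>0$ put
$$\bar\mu(t)=\mu(t,\infty),\qquad m(t)=\int_{(0,t]}r\,d\mu(r),\qquad M(t)=\int\min\{r,t\}\,d\mu(r)=m(t)+t\bar\mu(t).$$
The function $M$ is positive, nondecreasing and concave, with right derivative $\bar\mu$. Moreover $M(t)/t$ decreases to $0$. For $\varepsilon\ge0$ put
$$h_\varepsilon(t)=\frac{m(t)}{M(t)+\varepsilon t}\in[0,1],\qquad H_\varepsilon(s)=\int_s^\infty h_\varepsilon(t)^2\,\frac{dt}t .$$
Then $H_\varepsilon(s)\uparrow H_0(s)$ as $\varepsilon\downarrow0$, and the finiteness of $H_0(s)$ does not depend on $s$.

**Lemma 3.** *A weight satisfies* (W) *if and only if $H_0(1)=\infty$.*

*Proof.* If the support is bounded, both statements hold. Otherwise put $P_j=\bar\mu(2^j)>0$, $p_j=P_j-P_{j+1}$ and $q_j=p_j/P_j$.

For $t\in[2^{j+1},2^{j+2}]$ we have $m(t)\ge2^jp_j$ and $t\bar\mu(t)\le2^{j+2}P_{j+1}$. Hence $h_0(t)\ge q_j/4$, and (W) implies $H_0(1)=\infty$.

Suppose that $\sum q_j^2<\infty$. Then $P_{j+1}/P_j\to1$, so there is $c$ with $P_i\le c(3/2)^{j-i}P_{j+1}$ for $0\le i\le j$. For $t\in[2^j,2^{j+1}]$ we get
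$$h_0(t)\le\frac{m(1)+\sum_{i=0}^j2^{i+1}p_i}{2^jP_{j+1}}\le\frac{c\,m(1)}{P_0}\Big(\frac34\Big)^j+2c\sum_{i=0}^j\Big(\frac34\Big)^{j-i}q_i .$$
The right side is square summable in $j$ by Young's inequality. Thus $H_0(1)<\infty$. $\square$

Our estimates will be reduced to the scalar operator
$$L\varphi(s)=\frac{M(s)}s\,\varphi(s)-\int_{(s,\infty)}\Big(1-\frac sr\Big)\varphi(r)\,d\mu(r). \tag{8}$$

**Lemma 4.** *For each $\varepsilon>0$ there is a unique bounded continuous function $\omega_\varepsilon$ on $(0,\infty)$ with*
$$L\omega_\varepsilon+\varepsilon\omega_\varepsilon=\varepsilon, \tag{9}$$
*and $0<\omega_\varepsilon\le1$. Let $a>0$, $c\in\mathbb R$, and let $\varphi$ be bounded and continuous on $[a,\infty)$. If $L\varphi+\varepsilon\varphi\le c\varepsilon$ on $[a,\infty)$, then $\varphi\le c\,\omega_\varepsilon$ there. The same holds with both inequalities reversed.*

*Proof.* On the bounded continuous functions on $[a,\infty)$, consider the positive operator
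$$P\varphi(s)=\Big(\varepsilon+\frac{M(s)}s\Big)^{-1}\int_{(s,\infty)}\Big(1-\frac sr\Big)\varphi(r)\,d\mu(r).$$
Since $M(s)/s\ge\bar\mu(s)$, its norm is at most $\bar\mu(a)/(\varepsilon+\bar\mu(a))<1$. So $(I-P)^{-1}=\sum_kP^k$ is positive. Also
$$L\varphi+\varepsilon\varphi=\Big(\varepsilon+\frac{M(s)}s\Big)(I-P)\varphi .$$
This gives existence, uniqueness, positivity and the comparison on $[a,\infty)$. By uniqueness, the solutions for different $a$ agree. Finally, $L1\ge0$ gives $\omega_\varepsilon\le1$. $\square$

**Lemma 5.** *For all $\varepsilon,s>0$,*
$$e^{-\frac12-2H_\varepsilon(s)}\le\omega_\varepsilon(s)\le e^{-H_\varepsilon(s)}.$$

*Proof.* Write $\omega=\omega_\varepsilon$, $h=h_\varepsilon$ and $N(t)=M(t)+\varepsilon t$. By (9),
$$u(t):=\frac{N(t)\omega(t)}t=\varepsilon+\int_{(t,\infty)}(r-t)\frac{u(r)}{N(r)}\,d\mu(r). \tag{10}$$
The positive functions $u$ and $N$ are locally Lipschitz. Their right derivatives are
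$$u'(t)=-\int_{(t,\infty)}\frac{u}{N}\,d\mu,\qquad N'(t)=\varepsilon+\bar\mu(t). \tag{11}$$
As Stieltjes measures, $du'/u=d\mu/N=-dN'/N$. These terms cancel in the product rule, so $u'/u+N'/N$ is locally absolutely continuous, with derivative $-(u'/u)^2-(N'/N)^2$.

Note that $h=1-tN'/N$. Put $w=-tu'/u\ge0$ and $v=w+h=1-t(u'/u+N'/N)$. Then, almost everywhere,
$$tv'=w-h+w^2+h^2,\qquad t(\log\omega)'=h-w. \tag{12}$$
As $t\to\infty$ we have $u\to\varepsilon$ and $N/t\to\varepsilon$, so $\omega\to1$. Also $w\le\bar\mu(t)/\varepsilon\to0$ and $h\to0$. Adding the two identities in (12) and integrating, we obtain
$$-\log\omega(s)=v(s)+\int_s^\infty(w^2+h^2)\,\frac{dt}t .$$
This proves the upper bound.

By (12) we also have $t(v^2/2)'\ge w^2-h^2$. Hence $\int_s^\infty w^2\,dt/t\le H_\varepsilon(s)-v(s)^2/2$. The lower bound follows because $v-v^2/2\le\frac12$. $\square$

## 3. Main results

In this section $\mu$ is a weight and $A$ is admissible. No geometric assumption is made on $E$ unless it is stated.

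**Theorem 1.** *For all $x\in D(A^\mu)$ and $s,\varepsilon>0$,*
$$\|x-J_sx\|\le\Big(2d(x)+\frac{\|A^\mu x\|}\varepsilon\Big)\,\omega_\varepsilon(s). \tag{13}$$

*Proof.* Put $\varphi(r)=\|x-J_rx\|$, and let $\ell$ norm $x-J_sx$. By (7),
$$\ell(x-J_rx)\ge\varphi(s)-\|J_rx-J_sx\|\ge\begin{cases}\frac rs\,\varphi(s),&r\le s,\\[2pt] \varphi(s)-\big(1-\frac sr\big)\varphi(r),&r>s.\end{cases}$$
Integration in $r$ gives $L\varphi(s)\le\|A^\mu x\|$. Thus $L\varphi+\varepsilon\varphi\le\|A^\mu x\|+2\varepsilon d(x)$ on $(0,\infty)$, and Lemma 4 applies. $\square$

The positive multiples of one operator show that (13) is sharp for every weight. Give $\Omega=[0,1]^{\mathbb N}$ the product Lebesgue measure, so that $L^1(\Omega)$ is isometric to $L^1[0,1]$. For $x\in L^1(\Omega)$ define
$$(Bx)(\xi_1,\xi_2,\dots)=\begin{cases}1,&\xi_1<x(\xi_2,\xi_3,\dots),\\0,&\text{otherwise.}\end{cases}$$
Integrating first in $\xi_1$ shows that $B$ is nonexpansive on $L^1(\Omega)$. It also shows that $B$ preserves distances and integrals on $K=\{x:0\le x\le1\}$. The constants $0$ and $1$ are fixed by $B$. Hence, for $\tau>0$, the operator $(I-B)/\tau$ is m-accretive and admissible, and $d\le\frac12$ on $K$.

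**Theorem 2.** *Let $\varepsilon,\tau>0$ and $A=(I-B)/\tau$. There is $x\in K$ with $\|A^\mu x\|\le\varepsilon/2$ such that, for every $s>0$,*
$$\|x-J_sx\|\ge\frac s{2(s+\tau)}\max\left\{\Big(1-\frac{4\tau\bar\mu(s)}{\varepsilon s}\Big)\omega_\varepsilon(s),\ e^{-\frac12-2H_\varepsilon(s)}\right\}. \tag{14}$$
*Consequently, for any $\mu,\varepsilon,s$, inequality* (13) *becomes false in $L^1[0,1]$ if $\omega_\varepsilon(s)$ is replaced by a number smaller than $\omega_\varepsilon(s)/3$.*

*Proof.* For $x\in K$ put $\chi_r=BJ_rx$, which is an indicator function. The equation defining the resolvent reads
$$J_rx=\frac\tau{\tau+r}\,x+\frac r{\tau+r}\,\chi_r . \tag{15}$$
So $J_rx\in K$. Moreover $A^\mu x=\int(x-\chi_r)\,d\rho(r)$, where $d\rho=\frac r{\tau+r}\,d\mu$ has finite mass $|\rho|$. By Banach's contraction principle there is $x\in K$ with
$$(\varepsilon+|\rho|)\,x=\frac\varepsilon2+\int BJ_rx\,d\rho(r). \tag{16}$$
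Fix this $x$. Then $A^\mu x=\varepsilon(\frac12-x)$, so $\|A^\mu x\|\le\varepsilon/2$.

Put $\Phi(s)=\|x-\chi_s\|$, a continuous function with values in $[0,1]$. For $y\in K$, the function $y-\chi_s$ is nonnegative where $\chi_s=0$ and nonpositive where $\chi_s=1$. The norm is therefore additive on positive combinations of such functions. For $r<s$, (15) gives
$$J_rx-J_sx=\frac r{\tau+r}(\chi_r-\chi_s)+\Big(\frac\tau{\tau+r}-\frac\tau{\tau+s}\Big)(x-\chi_s).$$
The left side has norm $\|\chi_r-\chi_s\|$, because $B$ is isometric on $K$. Taking norms and rearranging, we find
$$\|\chi_r-\chi_s\|=\Big(1-\frac{\tau+r}{\tau+s}\Big)\Phi(s)\qquad(r\le s). \tag{17}$$

The function $y\mapsto\|y-\chi_s\|$ is affine and continuous on $K$, and it equals $\frac12$ at $y=\frac12$. Applying it to (16) gives
$$(\varepsilon+|\rho|)\Phi(s)=\frac\varepsilon2+\int\|\chi_r-\chi_s\|\,d\rho(r).$$
By (17), this is
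$$\varepsilon\Phi(s)+\Phi(s)\int\min\Big\{1,\frac{\tau+r}{\tau+s}\Big\}d\rho(r)-\int_{(s,\infty)}\Big(1-\frac{\tau+s}{\tau+r}\Big)\Phi(r)\,d\rho(r)=\frac\varepsilon2 . \tag{18}$$
Since $\|x-J_sx\|=\frac s{s+\tau}\Phi(s)$, it remains to derive two lower bounds for $\Phi$ from (18).

*First bound.* The first integral in (18) equals $\int r(\tau+\max\{r,s\})^{-1}d\mu(r)$, which is at most $M(s)/s$. The kernel of the second integral with respect to $\mu$ is
$$\Big(1-\frac sr\Big)\Big(\frac r{\tau+r}\Big)^2\ge1-\frac sr-\frac{2\tau}s .$$
Hence $L\Phi(s)+\varepsilon\Phi(s)\ge\varepsilon/2-2\tau\bar\mu(s)/s$ for all $s>0$. The right side is nondecreasing in $s$. Lemma 4 on $[s,\infty)$ therefore gives the first bound in (14).

*Second bound.* Let $\nu$ be the image of $\rho$ under $r\mapsto r+\tau$, and mark the functions attached to $\nu$ by a superscript. Equation (18) says that $t\mapsto2\Phi(t-\tau)$ solves (9) for $\nu$ on $(\tau,\infty)$. By Lemma 4, $2\Phi(s)=\omega^\nu_\varepsilon(s+\tau)$. Now
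$$m^\nu(t+\tau)=m(t),\qquad M^\nu(t+\tau)=\int\frac{r(\tau+\min\{r,t\})}{\tau+r}\,d\mu(r)\ge M(t).$$
Thus $h^\nu_\varepsilon(t+\tau)\le h_\varepsilon(t)$, and so $H^\nu_\varepsilon(s+\tau)\le H_\varepsilon(s)$. Lemma 5, applied to $\nu$, gives the second bound.

For the last assertion, note that $2d(x)+\|A^\mu x\|/\varepsilon\le\frac32$, and let $\tau\to0$ in the first bound. $\square$

**Theorem 3.** *For a weight $\mu$ the following are equivalent.*

(i) *Condition* (W) *holds.*

(ii) *For every admissible operator $A$ in every Banach space, $A^\mu x=0$ implies $0\in Ax$.*

(iii) *The same implication holds for every $A=I-S$, where $S$ is a nonexpansive self-mapping of $L^1[0,1]$ with $S0=0$.*

*In particular, a probability measure $\mu$ satisfies $F(T_\mu)=A^{-1}(0)$ for all admissible operators in all Banach spaces if and only if it satisfies* (W).

*Proof.* Under (W), Lemmas 3 and 5 give $\omega_\varepsilon(1)\to0$ as $\varepsilon\to0$. If $A^\mu x=0$, then (13) yields $x=J_1x$. So (i) implies (ii), and (ii) clearly implies (iii).

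Suppose that (W) fails, so that $H_0(1)<\infty$. Apply Theorem 2 with $\tau=1$ and $\varepsilon=1/n$. For $A=I-B$ we obtain $x_n\in K$ with
$$\|A^\mu x_n\|\to0,\qquad\|x_n-J_1x_n\|\ge c:=\tfrac14e^{-\frac12-2H_0(1)}>0 .$$

Let $\tilde E$ be the ultrapower of $L^1(\Omega)$ along a free ultrafilter on $\mathbb N$. Put $\tilde B[y_n]=[By_n]$, $\tilde A=I-\tilde B$ and $\tilde x=[x_n]$. The mapping $\tilde B$ is nonexpansive and fixes $0$. The resolvents of $\tilde A$ satisfy $\tilde J_r\tilde x=[J_rx_n]$, since the right side solves the defining equation.

By (7), the functions $r\mapsto BJ_rx_n$ are equicontinuous, and they are bounded by $1$. Their integrals against the finite measure $\rho$ are therefore approximated by the same finite sums, uniformly in $n$. It follows that
$$\tilde A^\mu\tilde x=[A^\mu x_n]=0,\qquad\|\tilde x-\tilde J_1\tilde x\|\ge c .$$

It remains to move this example to $L^1[0,1]$. The space $\tilde E$ is a Banach lattice whose norm is additive on the positive cone. Choose separable closed sublattices $X_0\subset X_1\subset\cdots$ with $\tilde x\in X_0$ and $\tilde B(X_k)\subset X_{k+1}$. Let $X$ be the closure of their union. Then $\tilde B(X)\subset X$.

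By Kakutani's representation theorem and the classification of separable $L^1$-spaces [19], $X$ is linearly isometric to $\ell^1(\Gamma)$ or $\ell^1(\Gamma)\oplus_1L^1[0,1]$ with $\Gamma$ countable. So we may identify $X$ with the range of a norm one projection $Q$ in $L^1[0,1]$. Put $S=\tilde BQ$. The resolvent of $I-S$ at $\tilde x$ is the fixed point of the contraction $y\mapsto(\tilde x+rSy)/(1+r)$. This contraction preserves $X$, so its fixed point is $\tilde J_r\tilde x$. Thus (iii) fails. $\square$

The next two theorems give the form of the error bound for particular weights.

**Theorem 4.** *If $M_\infty:=\int r\,d\mu(r)<\infty$, then*
$$\|x-J_sx\|\le\frac{sM_\infty}{M(s)^2}\,\|A^\mu x\|\qquad(x\in D(A^\mu),\ s>0).$$
*Conversely, suppose that $\|x-J_1x\|\le c\|A^\mu x\|$ holds with one constant $c$ for all admissible operators in $L^1[0,1]$ and all $x\in D(A^\mu)$. Then $M_\infty<\infty$.*

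*Proof.* The function $u$ in (10) is nonincreasing. So (11) gives $-u'\le u\bar\mu/M$, which means that $uM$ is nondecreasing. Hence $u(s)M(s)\le\varepsilon M_\infty$, and $\omega_\varepsilon(s)\le\varepsilon sM_\infty/M(s)^2$. Insert this in (13) and let $\varepsilon\to0$.

For the converse, Theorem 2 with $\tau\to0$ gives $\omega_\varepsilon(1)\le c\varepsilon$. Since $u\ge\varepsilon$, (10) yields
$$\int_{(1,\infty)}\frac{r-1}{M(r)+\varepsilon r}\,d\mu(r)\le c\,(M(1)+\varepsilon).$$
Letting $\varepsilon\to0$, we find $a$ with $\int_{(a,\infty)}rM(r)^{-1}d\mu(r)\le\frac12$. As $M$ is nondecreasing and $M(r)/r$ is nonincreasing, $\min\{r,t\}\le M(t)\,r/M(r)$ for all $r,t$. Therefore $M(t)\le m(a)+M(t)/2$, and $M$ is bounded. $\square$

For $0<\theta<1$, Balakrishnan's formula
$$A^\theta x=\frac{\sin\pi\theta}\pi\int_0^\infty(x-J_rx)\,\frac{dr}{r^{1+\theta}}$$
is of the form $A^\mu x$.

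**Theorem 5.** *Let $0<\theta<1$ and*
$$\kappa=\frac{1+2\theta-\sqrt{1+4\theta(1-\theta)}}{2\theta}\in(0,1).$$
*There is a constant $c_\theta$ such that, for every admissible $A$ in every Banach space,*
$$\|x-J_sx\|\le c_\theta\,\big(s^\theta\|A^\theta x\|\big)^{\kappa}\,d(x)^{1-\kappa}\qquad(x\in D(A^\theta),\ s>0). \tag{19}$$
*For the single operator $A=I-B$, no inequality of this form holds with an exponent $\kappa'\in(\kappa,1]$. For $\theta=\frac12$ the exponent is $\kappa=2-\sqrt2$.*

*Proof.* For $0<\gamma<\theta$, direct integration in (8) gives
$$L(s^\gamma)=\frac{\sin\pi\theta}\pi\Big(\frac1{\theta(1-\theta)}-\frac1{(\theta-\gamma)(1+\theta-\gamma)}\Big)s^{\gamma-\theta}.$$
This vanishes for $\gamma=\kappa\theta$. With this $\gamma$, put $R=\varepsilon^{-1/\theta}$ and $\varphi(s)=\min\{1,(s/R)^\gamma\}$. For $s\le R$,
$$L\varphi(s)=\varepsilon\,\frac{\sin\pi\theta}\pi\int_1^\infty\Big(1-\frac s{Rt}\Big)(t^\gamma-1)\,\frac{dt}{t^{1+\theta}} .$$
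For $s\ge R$ we have $\varphi(s)=1$ and $0\le L\varphi(s)\le M(R)/R$, and $M(R)/R$ is a constant multiple of $\varepsilon$. In both cases $(L\varphi+\varepsilon\varphi)/\varepsilon$ lies between two positive constants depending only on $\theta$. By Lemma 4 there are $c_1,c_2>0$, depending only on $\theta$, with
$$c_1\min\{1,(\varepsilon s^\theta)^\kappa\}\le\omega_\varepsilon(s)\le c_2\min\{1,(\varepsilon s^\theta)^\kappa\}.$$
Now (19) follows from (13) with $\varepsilon=\|A^\theta x\|/d(x)$. If $A^\theta x=0$ we let $\varepsilon\to0$ instead, and the case $d(x)=0$ is trivial.

Suppose that (19) holds for $I-B$ with exponent $\kappa'$ and constant $c$. Dividing an operator by $\tau$ replaces $J_s$ by $J_{s/\tau}$ and $A^\theta$ by $\tau^{-\theta}A^\theta$. So the same inequality holds for every $(I-B)/\tau$. Theorem 2 with $s=1$ and $\tau\to0$ then gives $c_1\varepsilon^\kappa\le c\,\varepsilon^{\kappa'}$ for all $\varepsilon\le1$. Hence $\kappa'\le\kappa$. $\square$

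This loss in the exponent requires both a nonlinear operator and a non-Hilbert norm. For linear m-accretive operators, (19) holds with exponent $1$ by the classical theory [9, 20]. In a Hilbert space, monotonicity gives $\langle x-J_sx,x-J_rx\rangle\ge\|x-J_sx\|^2$ for $r>s$. The proof of Theorem 1 then gives $M(s)\|x-J_sx\|\le s\|A^\mu x\|$ for every weight.

Recall that $C$ has *normal structure* if each bounded closed convex $D\subset C$ with more than one point contains a point $z$ with $\sup_{y\in D}\|z-y\|<\operatorname{diam}D$.

**Theorem 6.** *If $C$ has normal structure, then $F(T_\mu)=A^{-1}(0)$ for every probability measure $\mu$ on $(0,\infty)$.*

*Proof.* Suppose that $x=T_\mu x$ is not a zero of $A$. Let $\Sigma\subset(0,\infty)$ be the support of $\mu$, and put
$$\Delta=\sup_{s\in\Sigma}\|x-J_sx\|>0,\qquad D=\overline{\operatorname{co}}\{J_rx:r\in\Sigma\}.$$
Then $x\in D$, and so $\operatorname{diam}D=\Delta$ by (7).

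Choose $s_n\in\Sigma$ with $\|x-J_{s_n}x\|\to\Delta$, and let $\ell_n$ norm $x-J_{s_n}x$. The functions $r\mapsto\Delta-\ell_n(J_rx-J_{s_n}x)$ are nonnegative and equicontinuous on $\Sigma$, and their $\mu$-integrals tend to $0$. So they tend to $0$ at every point of $\Sigma$. It follows that $\ell_n(z-J_{s_n}x)\to\Delta$ for every $z\in D$. This contradicts normal structure. $\square$

**Example 1.** Let $T=\sum_{k\ge1}\lambda_kJ_{2^k}$, where $\lambda_k>0$ and $\sum\lambda_k=1$. By Theorem 3, $F(T)=A^{-1}(0)$ for all admissible operators in all Banach spaces if and only if
$$\sum_k\Big(\frac{\lambda_k}{\lambda_k+\lambda_{k+1}+\cdots}\Big)^2=\infty .$$
This fails when $\lambda_k$ is proportional to $k^{-a}$, for every $a>1$. When $\lambda_k$ is proportional to $\exp(-k^a)$ with $a>0$, it holds exactly for $a\ge\frac12$.

## 4. Applications to the approximation of zeros of accretive operators

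We first show that iterating $T_\mu$ always gives asymptotic regularity, so that (W) is the only obstacle.

**Lemma 6.** *Let $A$ be admissible and let $\mu$ be a probability measure on $(0,\infty)$. If $\{x_n\}\subset C$ is bounded and $\|x_{n+1}-T_\mu x_n\|\to0$, then $\|x_{n+1}-x_n\|\to0$.*

*Proof.* Fix $r>0$ in the support of $\mu$, and put $y_n=J_rx_n$. Let
$$D_k=\limsup_n\|x_{n+k}-x_n\|,\qquad D'_k=\limsup_n\|y_{n+k}-y_n\|\le D_k .$$
Let $\delta>0$. By (7) there is an open interval $U\ni r$ with $\|J_tx_n-y_n\|\le\delta$ for all $t\in U$ and all $n$. Put $\lambda=\mu(U)>0$ and $Rx=\int_{(0,\infty)\setminus U}J_tx\,d\mu(t)$. Then $R$ is $(1-\lambda)$-Lipschitz, and
$$x_{n+1}=\lambda y_n+Rx_n+e_n,\qquad\limsup_n\|e_n\|\le\lambda\delta. \tag{20}$$
Hence $D_k\le\lambda D_k'+(1-\lambda)D_k+2\lambda\delta$, that is, $D_k\le D'_k+2\delta$. Since $\delta$ is arbitrary, $D_k=D_k'$.

Let $k\ge1$ and $i=n+k$. Inequality (6) with parameter $r/2$ gives
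$$2\|y_i-y_n\|\le\|(y_i-y_n)+(x_i-x_n)\| .$$
By (20), the vector on the right equals
$$(1-\lambda)(y_i-y_n)+\lambda(y_i-y_{n-1})+\lambda(y_{i-1}-y_n)+(Rx_{i-1}-Rx_{n-1})+(e_{i-1}-e_{n-1}).$$
Taking upper limits, cancelling and dividing by $\lambda$, we get $2D_k\le D_{k+1}+D_{k-1}+2\delta$. Since $\delta$ is arbitrary, $\{D_k\}$ is convex. As $D_0=0$, we have $D_k\ge kD_1$, and boundedness forces $D_1=0$. $\square$

**Theorem 7.** *A probability measure $\mu$ on $(0,\infty)$ satisfies* (W) *if and only if the following holds. For every admissible $A$ in every Banach space, each bounded sequence $\{x_n\}\subset C$ with $\|x_{n+1}-T_\mu x_n\|\to0$ satisfies $\|x_n-J_sx_n\|\to0$ for all $s>0$.*

*Proof.* Lemma 6 gives $A^\mu x_n=x_n-T_\mu x_n\to0$. By (13),
$$\limsup_n\|x_n-J_sx_n\|\le2\omega_\varepsilon(s)\sup_nd(x_n).$$
Under (W) the right side tends to $0$ with $\varepsilon$. If (W) fails, take the constant sequence at a point of $F(T_\mu)\setminus A^{-1}(0)$ given by Theorem 3. $\square$

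The theorem applies to the Picard iterates of $T_\mu$. It also applies to (2) with $T_n=T_\mu$, $\beta_n\to0$ and $\alpha_n=O(\beta_n)$. Indeed, if $q$ is a zero of $A$ and $f$ has contraction constant $\alpha$, then
$$\|x_{n+1}-q\|\le(1-(1-\alpha)\beta_n)\|x_n-q\|+\beta_n\|f(q)-q\|+\alpha_n\|Sq-q\|,$$
so the sequence is bounded.

**Example 2.** In $L^1[0,1]$, scheme (2) with finite averages of resolvents can converge strongly to a point that is not a zero. Let $\lambda_k=\frac1{k(k+1)}$, and put
$$T=\sum_{k\ge1}\lambda_kJ_{2^k},\qquad T_n=\sum_{k<n}\lambda_kJ_{2^k}+\frac1nJ_2 .$$
By Theorem 3 there are an admissible $A$ in $L^1[0,1]$ and a point $x^*\in F(T)\setminus A^{-1}(0)$. The same theorem gives $F(T_n)=A^{-1}(0)$ for all $n$. The first condition in (3) holds, since $T_{n+1}-T_n=\lambda_n(J_{2^n}-J_2)$.

Take $S=I$, $f\equiv x^*$, $\beta_n=n^{-1/2}$ and any $\alpha_n\in[0,1]$. Since $\|T_nx^*-x^*\|=O(1/n)$, we have
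$$\|x_{n+1}-x^*\|\le(1-\beta_n)\|x_n-x^*\|+O(1/n).$$
Hence $x_n\to x^*$.

In the smooth spaces of [3] no condition on the tails is needed, and the averages may change arbitrarily from step to step. Let $\mu_n$ be probability measures on $(0,\infty)$, put $b_n=\int\min\{r,1\}\,d\mu_n(r)$, and consider
$$x_1\in C,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)T_{\mu_n}x_n. \tag{21}$$

**Theorem 8.** *Let $E$ be as in Lemma 1, for instance uniformly smooth. Let $A$ be admissible and $f\in\Pi_C$. Let $\beta_n\in[0,1]$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Suppose that*
$$\liminf_{n\to\infty}\,(b_n+\dots+b_{n+l-1})>0\quad\text{for some }l\ge1. \tag{22}$$
*Then* (21) *converges strongly to the unique $p\in A^{-1}(0)$ with*
$$\langle p-f(p),J(p-q)\rangle\le0\qquad\text{for all }q\in A^{-1}(0).$$
*If* (22) *fails, the conclusion is false for $E=\mathbb R$, $A=I$, $f\equiv1$ and some such sequence $\{\beta_n\}$.*

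*Proof.* Apply Lemma 1 to $J_1$, and put $e=f(p)-p$, $w_t=J_1z_t$ and $v_t=z_t-w_t$. Then
$$v_t\in Aw_t,\qquad w_t\to p,\qquad v_t/t=f(z_t)-w_t\to e .$$
Let $\alpha$ be the contraction constant of $f$, and put $\gamma_n=(1-\alpha)\beta_n$ and $a_n=\|x_n-p\|$. Let $\ell_n$ norm $x_n-p$. Applying $\ell_{n+1}$ to $x_{n+1}-p$ gives
$$a_{n+1}\le(1-\gamma_n)a_n+\beta_n\ell_{n+1}(e). \tag{23}$$
In particular $\{x_n\}$ is bounded. Suppose that $a=\limsup a_n>0$, and put $c=(1-\alpha)a/2$.

*Step 1. There is a subsequence with $a_{n_k}\to a$ and $\ell_{n_k}(e)\ge c$.*

Otherwise there is $a'\in(a/2,a)$ such that, for large $n$, $a_{n+1}>a'$ implies $\ell_{n+1}(e)<c$. Then (23) gives $(a_{n+1}-a')_+\le(1-\gamma_n)(a_n-a')_+$ for large $n$. Since $\sum\gamma_n=\infty$, we get $a\le a'$, a contradiction.

Because $a_{n+1}\le a_n+\beta_n\|e\|$, we also have $a_{n_k-j}\to a$ for each fixed $j\ge0$.

*Step 2. A descent estimate.*

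Take $\eta<a/2$ from Lemma 2 for the data $e$, $a/2$, $c/4$. Fix $t$ with $2\|w_t-p\|\le\eta$ and $\|v_t/t-e\|\le c/4$. Write $w=w_t$, $v=v_t$ and $\sigma=tc/4$.

Let $n\to\infty$ along a subsequence on which $a_n\to a$, $a_{n+1}\to a$ and $\liminf\ell_{n+1}(e)\ge c$. We claim that, along it,
$$\liminf\ell_n(e)\ge c,\qquad\|x_{n+1}-w\|\le\|x_n-w\|-\sigma b_n+o(1). \tag{24}$$
The function $r\mapsto a_n-\ell_{n+1}(J_rx_n-p)$ is nonnegative. Its $\mu_n$-integral is $a_n-a_{n+1}+O(\beta_n)\to0$. By Markov's inequality there are $\delta_n\to0$ and sets $G_n$ with $\mu_n(G_n)\ge1-\delta_n$ such that, for $r\in G_n$ and $y=J_rx_n$,
$$a_n-\delta_n\le\ell_{n+1}(y-p)\le\|y-p\|\le a_n .$$

Let $\ell$ norm $y-p$. Accretivity gives $\ell(x_n-y)\ge0$, so $\ell(x_n-p)\ge a_n-\delta_n$. Lemma 2 at $y-p$ shows that $\ell(e)-\ell_{n+1}(e)\to0$. Lemma 2 at $x_n-p$ shows that $\ell(e)-\ell_n(e)\to0$. This proves the first part of (24).

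Now let $\ell'$ norm $y-w$. Then $\ell'(y-p)\ge\|y-p\|-\eta$. For large $n$ and all $r\in G_n$, the choice of $\eta$ gives $y\ne w$ and $\ell'(e)\ge\ell_{n+1}(e)-c/4\ge c/2$. Hence $\ell'(v)\ge\sigma$. Accretivity gives $\ell'(x_n-y)\ge r\ell'(v)$, and therefore
$$\|x_n-w\|\ge\ell'(x_n-y)+\ell'(y-w)\ge\sigma r+\|J_rx_n-w\|\qquad(r\in G_n).$$
The numbers $\|J_rx_n-w\|$ are bounded uniformly in $r$ and $n$. Replacing $\sigma r$ by $\sigma\min\{r,1\}$ and integrating against $\mu_n$ gives the second part of (24), with error $O(\delta_n+\beta_n)$.

*Step 3. Conclusion.*

Fix $N$, and apply (24) successively to $n=n_k-1,\dots,n_k-N$. Adding the inequalities gives
$$\sigma\limsup_k\sum_{j=1}^Nb_{n_k-j}\le\sup_n\|x_n-w\| .$$
For large $N$ this contradicts (22). Hence $a=0$.

*Necessity of* (22). If (22) fails, choose successive disjoint blocks of consecutive indices such that the $l$-th block has length $l$ and $\sum b_n\le1/l$ on it. Put $\beta_n=1/l$ on the $l$-th block and $\beta_n=0$ elsewhere. Then $\beta_n\to0$ and $\sum\beta_n=\infty$.

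For $A=I$, $f\equiv1$ and $x_1=1$ we have $x_n\in[0,1]$ and
$$1-x_{n+1}\le(1-\beta_n)(1-x_n)+b_n .$$
Immediately after the $l$-th block, $1-x_n\le\exp(-1)+1/l$. So $x_n$ does not tend to $0$, the only zero of $A$. $\square$

Scheme (4) is the case in which $\mu_n$ has mass $\alpha_n$ at $r$ and mass $1-\alpha_n$ at $r_n$. Then (22) holds whenever $\inf r_n>0$. Thus, for admissible operators, Theorems 6–9 of [3] remain true without any condition on $\alpha_n$ and without any assumption of bounded variation. The last example shows that this fails in $L^1$, where the iterates need not even be approximate zeros.

**Example 3.** In (4) take $A=I-B$, $r=1$, $\alpha_n=\frac12$, $x_1=\frac12$, $f\equiv\frac12$ and any $\beta_n\to0$ in $[0,1]$. Then $r_n\ge1$ can be chosen so that $\liminf\|Ax_n\|\ge\frac15$.

*Proof.* By (15), the resolvents preserve $K$ and preserve integrals on $K$. So every $x_n$ lies in $K$ and has integral $\frac12$.

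Fix such a point $x$, and let $\chi_t=BJ_tx$. By (15), $\|J_tx-\chi_t\|\le\frac1{1+t}$, and hence $\|\chi_t-B^k\chi_t\|\le\frac k{1+t}$. The indicator $B^k\chi_t$ has integral $\frac12$ and does not depend on $\xi_1,\dots,\xi_k$. Its distance from any $z\in K$ that depends only on these variables is therefore $\frac12$. By density, $\|z-\chi_t\|\to\frac12$ as $t\to\infty$, for every $z\in K$.

The distance from $\frac12(z+\chi_t)$ to the set of indicator functions is $\frac12\|z-\chi_t\|$, which tends to $\frac14$. Taking $x=x_n$ and $z=J_1x_n$, we can choose $r_n$ inductively so that $y_n$ is at distance at least $\frac15$ from every indicator. Since $\|x_{n+1}-y_n\|\to0$ and $Bx_{n+1}$ is an indicator, the assertion follows. $\square$
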